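\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\dL}{d\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\ctrl}{\mathit{ctrl}}
\newcommand{\wl}{\mathit{wl}}
\newcommand{\fin}{\mathit{fin}}
\newcommand{\MCCS}{\mathbf{MCCS}}
\newcommand{\RCtrl}{\mathbf{RCtrl}}
\newcommand{\ode}[2]{\{#1\ \&\ #2\}}

\title{Exact Modular Verification of Interfering Computer-Controlled Systems with Polynomial Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The composition theorem of Lunel, Mitsch, Boyer and Talpin gives a sufficient condition for the safety of computer-controlled systems whose components do not interfere. We give a necessary and sufficient condition that allows interference, for polynomial plants with real-arithmetic evolution domains. Each controller is verified alone, and so is each plant, with the other plants stopped. For $n$ plants, one of which carries time, a system is safe exactly when it has such a proof with assertions in differential dynamic logic $\dL$ and $n$ ghost variables, whose equations depend only on $n$. No safety margin is required. Every real-arithmetic loop invariant of the whole system can be turned effectively into a modular proof with real-arithmetic assertions. For $n\geq2$, our proof rule is incomplete with $n-1$ ghosts, even if their polynomial equations are chosen for the system and read its entire state.
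\end{abstract}

\section{Introduction}

In a \emph{computer-controlled system} (CCS), programs sample and steer a physical process, such as the level of a water tank, and each program must run again before a deadline. Large CCSs are assembled from several controllers and plants, and one would like to assemble their safety proofs in the same way. Physical coupling makes this difficult. When an open pipe joins two tanks, each level occurs in the differential equation of the other, and neither tank behaves in the assembly as it does alone.

Lunel, Mitsch, Boyer and Talpin~\cite[Thm.~4]{LMBT} show in differential dynamic logic $\dL$ that compatible contracts survive parallel composition under \emph{non-interference}: plants do not read each other's continuous state, outputs are disjoint, and guarantees do not mention outputs of other components. Controllers must also not use their own reactivity bounds. They leave the relaxation of these restrictions to future work. Since then, a relatively complete compositional calculus has been found for parallel hybrid programs that share no state~\cite{BMP}. For coupled continuous systems, an equivalence between global and local invariance has been proved for Cartesian products of suitably regular closed sets~\cite{CD}.

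In this paper, we remove both restrictions of~\cite{LMBT} and obtain an equivalence for all safety properties expressible in $\dL$. We assume $n$ polynomial plants, one of which carries the global time, with evolution domains in real arithmetic. In a \emph{modular proof}, every obligation about dynamics concerns a single controller or a single plant. The plants may carry ghost variables whose polynomial rates cancel when all plants run together. We prove the following.
\begin{enumerate}
\item A system with a modular proof is safe (Thm.~\ref{thm:sound}).
\item Every safe system has a modular proof with $\dL$ assertions and $n$ fixed ghosts: $n-1$ clock offsets and one variable that accumulates their squares. When outputs are disjoint, the guarantee that a plant maintains depends only on its outputs, its local clock, this accumulator, and quantities that are constant during continuous evolution (Thm.~\ref{thm:complete}).
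\item From any real-arithmetic loop invariant of the composed system, closed or not, one can compute a modular proof with real-arithmetic assertions (Thm.~\ref{thm:arith}).
\item For each $n\geq2$, some safe system has no modular proof with fewer than $n$ ghosts (Thm.~\ref{thm:lower}).
\end{enumerate}
Completeness is meant relative to the validity of the obligations. As is usual for Owicki--Gries methods~\cite{OG}, the assertions that witness it are constructed from the whole system, and we do not claim that they are small.

Sec.~\ref{sec:dl} recalls $\dL$. Sec.~\ref{sec:ccs} presents the model, the proof rule and its soundness, with connected water tanks as a running example. Sec.~\ref{sec:par} proves completeness and the lower bound.

\section{Differential Dynamic Logic}
\label{sec:dl}

The hybrid programs of $\dL$~\cite{P17} are assignments $x:=\theta$, tests $?\phi$, differential equations $\ode{y'=h}{Q}$, sequences $\alpha;\beta$, choices $\alpha\cup\beta$ and loops $\alpha^*$. A differential equation (ODE) runs for any duration, including zero, throughout which its domain $Q$ holds. Variables without an equation stay constant. The formula $[\alpha]\phi$ says that $\phi$ holds after all runs of $\alpha$, and $\langle\alpha\rangle\phi$ says that it holds after some run. We call $P$ an \emph{invariant} of $\alpha$ if $P\to[\alpha]P$ is valid.

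Throughout, terms are polynomials with rational coefficients. A formula is \emph{arithmetic} if it has no modalities, and evolution domains are arithmetic. By Tarski's theorem, quantifiers can be eliminated effectively from arithmetic formulas. A formula is \emph{closed} (resp.\ \emph{open}) \emph{in $y$} if it defines a closed (resp.\ open) set of values of $y$ for every value of the other variables. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

We use the following result. The criterion is due to Liu, Zhan and Zhao~\cite{LZZ}, and its derivation in $\dL$ to Platzer and Tan~\cite[axiom SAI\&]{PT}.

\begin{proposition}[Arithmetic invariants~\cite{LZZ,PT}]
\label{prop:sai}
For arithmetic $K,Q$ and a polynomial vector $h$, the formula $\forall y\,(K\to[\ode{y'=h}{Q}]K)$ is equivalent to a computable arithmetic formula in its remaining free variables. The equivalence is provable in the $\dL$ calculus of~\cite{PT}.
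\end{proposition}

\section{Computer-Controlled Systems}
\label{sec:ccs}

\subsection{Modeling Interfering CCS}

We keep the program shape of~\cite{LMBT} and drop its conditions on variables. The vector $z$ lists the continuous variables, including the time $t$. The vector $p$ lists all other variables of the system and its specification.

\subsubsection{Controllers.}
There are finitely many discrete programs $\ctrl_j$. Each has a timestamp $\tau_j$ in $p$ and a reactivity bound $\delta_j$, which is a term in $p$. The associated reactive controller is
\[
\RCtrl_j\ \doteq\ \ ?t\leq\tau_j+\delta_j;\ \ctrl_j;\ \tau_j:=t .
\]
Controllers may share outputs and may read every variable and every $\delta_j$.

\subsubsection{Plants.}
Plant $i$, for $1\leq i\leq n$, is an ODE $\ode{z'=f_i}{H_i}$, where $f_i$ and $H_i$ may mention all of $z$ and $p$. It \emph{writes} $x$ if the $x$-entry of $f_i$ is not the zero polynomial. Several plants may write one variable, and then their rates add. Plant $n$ carries time: the $t$-entry of $f_n$ is $1$, and that of every other $f_i$ is $0$. Plant $n$ may have other equations as well.

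\begin{definition}[Multi computer-controlled system]
Let $F=\sum_if_i$ and
\[
D\doteq\bigwedge_iH_i\wedge\bigwedge_jt\leq\tau_j+\delta_j,
\qquad
D^\circ\doteq\bigwedge_iH_i\wedge\bigwedge_jt<\tau_j+\delta_j .
\]
The parallel composition of the plants and controllers is
\[
\MCCS\ \doteq\ \Big(\ode{z'=F}{D}\ \cup\ \bigcup_j\RCtrl_j\Big)^* .
\]
Given $\dL$ formulas $\Init$ and $G$, it is \emph{safe} if $\Init\to[\MCCS]G$ is valid.
\end{definition}

The composition $\alpha\otimes\beta$ of~\cite{LMBT} has this shape. One joins the lists of components, keeps one copy of $t'=1$, and sets every $\delta_j$ to the combined reactivity given by the cost model. The conclusion of~\cite[Thm.~4]{LMBT} is safety for $G\doteq G_\alpha\wedge G_\beta$, where $\Init$ collects the environment, the assumptions and the initial conditions.

\begin{example}[Connected water tanks]
\label{ex:tanks}
Put tanks $1,\dots,n-1$ at the vertices of a graph with degrees $d_i$. The edges are open pipes of conductance $\chi\geq0$, and plant $n$ is $t'=1$. With $V_i=1+4\chi d_i$, tank $i$ and its controller are
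\begin{gather*}
\wl_i'=\fin_i-\tfrac34+\chi\sum_{l\sim i}(\wl_l-\wl_i),\\
\ctrl_i\doteq(?\wl_i+V_i\delta_i\leq7;\ \fin_i:=1)\cup(?\wl_i-V_i\delta_i\geq3;\ \fin_i:=0).
\end{gather*}
If $V_i\delta_i\leq2$, one branch is always enabled. Both restrictions of~\cite{LMBT} are violated: the plants read each other, and the controllers read their reactivity bounds.
\end{example}

\begin{remark}
In~\cite{LMBT}, an isolated plant is verified under $t\leq\Delta$, where $\Delta$ is its controllability bound. This bound has to be counted from the last controller run. If it is read in absolute time, the plant $x'=1$ started at $x=t=0$ guarantees $x\leq\Delta$, whereas its composition with an idle controller does not. We therefore work directly with the deadlines $\tau_j+\delta_j$.
\end{remark}

\subsection{Modular Verification of a CCS}

\subsubsection{Ghosts.}
A plant that runs alone can reach states that the full system never visits. Ghost variables let a proof record this departure.

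\begin{definition}[Balanced ghosts]
A system of $k\geq0$ \emph{balanced ghosts} consists of fresh variables $w=(w_1,\dots,w_k)$ and, for each plant $i$, a vector $m_i$ of $k$ polynomials, such that $\sum_im_i$ vanishes whenever $w=0$. The $m_i$ may mention any variables.
\end{definition}

\begin{definition}[Standard ghosts]
The $n$ \emph{standard ghosts} are the \emph{offsets} $s=(s_1,\dots,s_{n-1})$ and the \emph{accumulator} $e$. Their rates are
\[
\begin{array}{lll}
\text{in plant } i<n:\quad & s_i'=1,\quad s_l'=0\ \ (l\neq i),\quad & e'=|s|^2,\\[2pt]
\text{in plant } n: & s_l'=-1\ \ (l<n), & e'=|s|^2 .
\end{array}
\]
We put $s_n=0$.
\end{definition}

The standard ghosts are balanced. The term $t+s_i$ is a local clock of plant $i$: its rate is $1$ in that plant and $0$ in all others.

\subsubsection{Certificates.}
A certificate is a formula that every plant preserves on its own. It may depend on fresh \emph{parameters} $a$, which no program changes.

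\begin{definition}[Certificate]
\label{def:cert}
Let $P,C$ be formulas in $z,p$, and let $\sigma\in\{1,-1\}$. A \emph{certificate for $P$ within $C$} consists of balanced ghosts $w$, a $\dL$ formula $K$ closed in $(z,w)$, and an arithmetic formula $Q$ open in $(z,w)$, such that the following are valid:
\begin{align}
&P\wedge C\wedge w=0\ \to\ \exists a\,(K\wedge Q),\tag{C1}\\
&K\ \to\ [\ode{z'=\sigma f_i,\ w'=m_i}{Q}]K\qquad(1\leq i\leq n),\tag{C2}\\
&K\wedge Q\wedge C\wedge w=0\ \to\ P.\tag{C3}
\end{align}
It is \emph{forward} if $\sigma=1$ and \emph{backward} if $\sigma=-1$.
\end{definition}

\begin{definition}[Modular proof]
\label{def:proof}
A \emph{modular proof} consists of a $\dL$ formula $J$ in $z,p$ for which
\begin{equation}
\label{eq:disc}
\Init\to J,\qquad J\to G,\qquad J\to[\RCtrl_j]J\quad\text{for each }j
\end{equation}
are valid, a forward certificate for $J$ within $D^\circ$, and a backward certificate for $\neg J$ within $D$. It \emph{has $k$ ghosts} if each certificate has at most $k$.
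\end{definition}

If $J$ is arithmetic and closed in $z$, the backward certificate is trivial: take no ghosts, $K\doteq\top$ and $Q\doteq\neg J$. If moreover every ODE $z'=f_i$ preserves $J$, then $K\doteq J$ and $Q\doteq\top$ form a forward certificate. Certificates thus extend the idea of the composition invariants of~\cite{LMBT}.

Soundness rests on a classical argument of Bony and Brezis~\cite{Bony,Brezis}. We prove the form that we need.

\begin{lemma}[Combinations of vector fields]
\label{lem:mix}
Let $K\subseteq\R^N$ be closed, $Q\subseteq\R^N$ open, and $h_1,\dots,h_n$ locally Lipschitz vector fields on $Q$. Suppose that for each $i$, every solution of $y'=h_i(y)$ in $Q$ that starts in $K$ stays in $K$. Let $y:[0,T]\to Q$ solve $y'=\sum_i\mu_i(\rho)h_i(y)$, with continuous weights $\mu_i\geq0$ and $y(0)\in K$. Then $y$ stays in $K$.
\end{lemma}

\begin{proof}
Let $\rho_0$ be the largest time with $y([0,\rho_0])\subseteq K$, and suppose $\rho_0<T$. Take a closed ball in $Q$ centered at $y(\rho_0)$, and a common Lipschitz constant $L$ of the $h_i$ on it. For $\rho$ close to $\rho_0$, both $y(\rho)$ and a point $b\in K$ nearest to it lie in this ball. The solution of $h_i$ from $b$ stays in $K$ for a short time, so it comes no closer to $y(\rho)$. Hence $(y(\rho)-b)\cdot h_i(b)\leq0$.

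The function $d(\rho)=\operatorname{dist}(y(\rho),K)^2$ is continuous, and $d(\rho+\eta)\leq|y(\rho+\eta)-b|^2$ with equality at $\eta=0$. Its upper right derivative is therefore at most
\[
2\sum_i\mu_i\,(y-b)\cdot h_i(y)\ \leq\ 2\sum_i\mu_i\,(y-b)\cdot\big(h_i(y)-h_i(b)\big)\ \leq\ 2L\Big(\sum_i\mu_i\Big)d .
\]
Since $d(\rho_0)=0$, Gr\"onwall's inequality gives $d=0$ on a right neighborhood of $\rho_0$. This contradicts the choice of $\rho_0$.
\qed
\end{proof}

\begin{theorem}[Safe composition under interference]
\label{thm:sound}
If a multi computer-controlled system has a modular proof, then its formula $J$ is an invariant of $\ode{z'=F}{D}$, and the system is safe.
\end{theorem}

\begin{proof}
We first show that certificates give local progress, and then use real induction as in~\cite{PT}.

\emph{Local progress.} Take a certificate for $P$ within $C$, and a solution $z(\rho)$ of $z'=\sigma F$ in $C$ that has positive duration and starts in $P$. Choose $a$ by (C1). Since the ghosts are balanced, $(z(\rho),0)$ is a solution of the sum of the fields $(\sigma f_i,m_i)$. It starts in $K\wedge Q$, and it stays in the open set $Q$ for some positive time. During this time it stays in $K$, by (C2) and Lemma~\ref{lem:mix}. By (C3), $z(\rho)$ satisfies $P$ during this time.

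\emph{Continuous step.} Let $z(\rho)$, $0\leq\rho\leq T$, solve $z'=F$ in $D$ and start in $J$. Suppose that $J$ fails at some time, and let $\rho_0$ be the infimum of such times.

If $J$ holds at $\rho_0$, then $\rho_0<T$. As $t$ increases strictly, $D^\circ$ holds on $[\rho_0,T)$. The forward certificate shows that $J$ holds on a right neighborhood of $\rho_0$, a contradiction.

If $J$ fails at $\rho_0$, then $\rho_0>0$. The backward certificate, applied to $z(\rho_0-\rho)$, shows that $J$ fails before $\rho_0$, again a contradiction.

\emph{Loop.} By this and~\eqref{eq:disc}, every branch of the loop preserves $J$. Also, $J$ holds initially and implies $G$.
\qed
\end{proof}

\begin{remark}
Neither topological condition in Def.~\ref{def:cert} can be dropped. With $n\geq2$ and the standard ghosts, an isolated plant started at $w=0$ makes $e$ positive at once. So, for every $P$, conditions (C1)--(C3) hold for $K\doteq e>0\vee(w=0\wedge P)$ and $Q\doteq\top$. For every closed $P$, they hold for $K\doteq P$ and $Q\doteq(w=0)$.
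\end{remark}

\subsubsection{Contracts.}
The following special case is close to the obligations of~\cite{LMBT}. Each plant is verified with its own copy of time.

\begin{corollary}[Contracts with local clocks]
\label{cor:contracts}
Let $t_1,\dots,t_{n-1}$ be fresh, and let $t_n$ be $t$. Let $I$ be arithmetic and closed in $(z,t_1,\dots,t_{n-1})$. Let $O$ be an arithmetic formula in $z,p$ that is open in $z$ and implied by $\bigwedge_iH_i$. Suppose that, for each $i$, the formula $I$ is an invariant of
\[
\ode{z'=f_i,\ t_i'=1}{O\wedge\textstyle\bigwedge_jt_i\leq\tau_j+\delta_j},
\]
where $t_n'=1$ is already part of $f_n$. Let $J$ be $I$ with every $t_i$ replaced by $t$. If~\eqref{eq:disc} holds, then the system is safe.
\end{corollary}

\begin{proof}
Use the standard offsets as ghosts. Let $K$ be $I$ with $t+s_i$ in place of $t_i$, and let $Q\doteq O\wedge\bigwedge_{i,j}t+s_i<\tau_j+\delta_j$. Conditions (C1) and (C3) for $J$ within $D^\circ$ are immediate. Condition (C2) is the hypothesis in the coordinates $t_i=t+s_i$, with a smaller domain. The backward certificate is trivial because $J$ is closed. Apply Thm.~\ref{thm:sound}.
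\qed
\end{proof}

\begin{example}[Water-tank contracts]
In Example~\ref{ex:tanks}, take $O\doteq\top$ and $I\doteq\bigwedge_{i<n}G_i$, where
\begin{align*}
G_i\doteq\ 3\leq\wl_i\leq7\ \wedge\ \big(&(\fin_i=1\wedge\wl_i+V_i(\tau_i+\delta_i-t_i)\leq7)\\
{}\vee{}&(\fin_i=0\wedge\wl_i-V_i(\tau_i+\delta_i-t_i)\geq3)\big).
\end{align*}
Only tank $i$ and its controller affect $G_i$. The controller preserves $G_i$, with $t_i=t$, by its tests. When the tank runs alone, the neighboring levels are constants in $[3,7]$.

Let $\fin_i=1$. Then $\wl_i'>0$ whenever $\wl_i\leq3$, so $\wl_i\geq3$ persists and $\wl_i'\leq V_i$. Thus $\wl_i+V_i(\tau_i+\delta_i-t_i)$ does not increase, and $\wl_i\leq7$ up to the deadline. If $\fin_i=0$, then $\wl_i'<0$ whenever $\wl_i\geq7$, so $\wl_i\leq7$ persists and $\wl_i'\geq-V_i$. The lower bound follows in the same way.

By Cor.~\ref{cor:contracts}, all levels stay in $[3,7]$ from every state satisfying $J$. The proof handles one level at a time. It is symbolic in $\delta_i$, so it can be reused when a composition changes the reactivity bounds.
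\end{example}

\begin{example}[A relational guarantee]
Neither of the plants $x'=y$ and $y'=-x,\,t'=1$ preserves $x^2+y^2=1$. Take one ghost with rates $2xy$ and $-2xy$. Then $K\doteq(x^2+y^2=1+w)$ and $Q\doteq\top$ form a forward certificate for this formula.
\end{example}

\paragraph{Outlook.}
These examples use ghosts suited to the system. We next show that the standard ghosts always suffice.

\section{Exact Parallel Composition}
\label{sec:par}

If $J$ is an invariant of $\ode{z'=F}{D}$, then it is also an invariant within $D^\circ$. Reversing solutions shows that $\neg J$ is an invariant of $\ode{z'=-F}{D}$. Both certificates of Def.~\ref{def:proof} are therefore instances of one task: to find a certificate for $P$ within $C$ when
\begin{equation}
\label{eq:task}
P\text{ is an invariant of }\ode{z'=g}{C},\quad\text{where } g_i=\sigma f_i,\ \ g=\sum_ig_i,
\end{equation}
and $C$ is arithmetic.

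In Secs.~\ref{sec:local} and~\ref{sec:arith} we use the standard ghosts. The parameters include a vector $b$, which names a starting value of $z$. Let $\varphi$ be the solution of $z'=g$ with $\varphi(0)=b$, and define the local clocks
\[
c_i=\sigma(t-b_t)+s_i\qquad(1\leq i\leq n).
\]
In the ODE of (C2) for plant $i$, we have $c_i'=1$ and $c_l'=0$ for $l\neq i$.

Suppose that $b$ satisfies $P\wedge C$. Since $\varphi$ is analytic, every polynomial in a quantifier-free form of $C$ has constant sign along $\varphi$ on some interval $(0,\varepsilon_0]$. If $C$ holds at one time $\rho$ in this interval, it thus holds on all of $[0,\rho]$. By~\eqref{eq:task},
\begin{equation}
\label{eq:germ}
C(\varphi(\rho))\to P(\varphi(\rho))\qquad\text{for }0\leq\rho\leq\varepsilon_0 .
\end{equation}

The next lemma lets us choose the parameters separately for each state.

\begin{lemma}[Choice of parameters]
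\label{lem:param}
Let $K$ be a $\dL$ formula, and let $Q$ be arithmetic and open in $(z,w)$. Suppose that for every $(z_0,p)$ satisfying $P\wedge C$ there is a value of $a$ such that, for these $p$ and $a$,
\begin{enumerate}
\item $K\wedge Q$ holds at $(z,w)=(z_0,0)$;
\item $K$ defines a closed set, and (C2) and (C3) hold for all $z,w$.
\end{enumerate}
Then there is a formula $R$ in $p,a$ such that $K\wedge R$ and $Q$ form a certificate. If $P,C,K$ are arithmetic, then an arithmetic $R$ can be computed.
\end{lemma}

\begin{proof}
Let $R$ express item~2, with closedness written out using real quantifiers. No plant changes the truth value of $R$. Where $R$ is false, $K\wedge R$ defines the empty set. So $K\wedge R$ is closed in $(z,w)$ and satisfies (C2) and (C3), and the hypothesis gives (C1). In the arithmetic case, Prop.~\ref{prop:sai} removes the modalities from $R$.
\qed
\end{proof}

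\subsection{Completeness with Local Guarantees}
\label{sec:local}

Let $W(x)$ be the set of plants that write $x$.

\begin{definition}[Local certificate]
A certificate with the standard ghosts is \emph{local} if $K$ is a conjunction of a formula in $p,a$, of $e\geq0$, of bounds on the individual clocks $c_i$, and of one guarantee $G_x$ for each variable $x$ in $z$. Apart from $p$ and $a$, the formula $G_x$ may depend only on $x$, on $e$, and on the clocks $c_i$ with $i\in W(x)$.
\end{definition}

\begin{theorem}[Exact composition]
\label{thm:complete}
For a multi computer-controlled system with $n$ polynomial plants and arithmetic evolution domains, and for $\dL$ formulas $\Init$ and $G$, the following are equivalent.
\begin{enumerate}
\item The system is safe.
\item It has a modular proof.
\item It has a modular proof with the $n$ standard ghosts and local certificates.
\end{enumerate}
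\end{theorem}

\begin{proof}
Item~3 implies item~2, which implies item~1 by Thm.~\ref{thm:sound}. Assume that the system is safe, and put $J\doteq[\MCCS]G$. Then $J$ follows from $\Init$, implies $G$, and is preserved by each branch of the loop. It remains to construct a local certificate under~\eqref{eq:task}.

\emph{Construction.} Let $\gamma_1,\dots,\gamma_n$ solve the polynomial ODE
\[
\gamma_i'=g_i\Big(b+\sum_l\gamma_l\Big),\qquad\gamma_i(0)=0 .
\]
Then $\varphi=b+\sum_l\gamma_l$ and $\gamma_i'=g_i(\varphi)$. The entry $\gamma_{i,x}$ is zero unless $i\in W(x)$. The graph of each $\gamma_i$ is definable in $\dL$: use a diamond modality that starts this ODE and a fresh clock at zero, and compare the final values.

Take parameters $a=(b,L,\varepsilon)$, abbreviate $\lambda=4L+2$ and $\kappa=4n^2L^4$, and put
\[
u_x=x-b_x-\sum_{l\in W(x)}\gamma_{l,x}(c_l),
\qquad
\beta_x=\kappa e\Big(1+\lambda\sum_{l\in W(x)}c_l\Big).
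\]
Here $u_x$ is the deviation of $x$ from the value predicted by the local clocks of its writers. With $G_x\doteq(u_x^2\leq\beta_x)$, define
\[
K\doteq e\geq0\wedge\bigwedge_l0\leq c_l\leq\varepsilon\wedge\bigwedge_xG_x,
\qquad
Q\doteq\|z-b\|<1\wedge\bigwedge_lc_l<\varepsilon .
\]
We verify the hypotheses of Lemma~\ref{lem:param}.

\emph{Parameters.} Given $(z_0,p)$ satisfying $P\wedge C$, take $b=z_0$. Let $L\geq1$ bound the maximum norms and the Lipschitz constants of all $g_i$ on the ball $\|z-b\|\leq1$. Take $0<\varepsilon\leq\min(\varepsilon_0,1/(n\lambda))$. Since $nL\varepsilon<1$, the solution $\varphi$ exists on $[0,\varepsilon]$ and stays in this ball. Each $\gamma_l$ is $L$-Lipschitz on $[0,\varepsilon]$, so $K$ defines a closed set. At $z=b$, $w=0$, all $c_l$ and $u_x$ vanish, so $K\wedge Q$ holds.

\emph{Condition (C3).} If $w=0$, all clocks have a common value $r$, and all $\beta_x$ vanish. So $K$ gives $0\leq r\leq\varepsilon$ and $z=\varphi(r)$. Now use~\eqref{eq:germ}.

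\emph{Condition (C2).} Run plant $i$ in $Q$ from a state satisfying $K$. Neither $e$ nor any clock decreases. So $e\geq0$ and $0\leq c_l<\varepsilon$ hold throughout, and hence $\beta_x\leq2\kappa e$. Along the run, let $u=(u_x)_x$ and
\[
h=\max\big(0,\ \max_x(u_x^2-\beta_x)\big),\qquad\text{so that}\quad\|u\|^2\leq h+2\kappa e .
\]
If $i\notin W(x)$, then $u_x$ is constant and $\beta_x$ does not decrease. If $i\in W(x)$, then $u_x'=g_{i,x}(z)-g_{i,x}(\varphi(c_i))$. We have
\[
z-\varphi(c_i)=u+\sum_l\big(\gamma_l(c_l)-\gamma_l(c_i)\big),
\qquad|c_l-c_i|=|s_l-s_i|\leq2|s| .
\]
Therefore $|u_x'|\leq L\|u\|+2nL^2|s|$, and
\[
(u_x^2)'\ \leq\ (2L+1)\|u\|^2+\kappa|s|^2\ \leq\ (2L+1)h+\kappa\lambda e+\kappa|s|^2 .
\]
On the other hand, $e'=|s|^2$ and $c_i'=1$ give $\beta_x'\geq\kappa|s|^2+\kappa\lambda e$.

In both cases, $(u_x^2-\beta_x)'\leq(2L+1)h$. Each $u_x^2-\beta_x$ is initially at most zero, so $h(\rho)\leq(2L+1)\int_0^\rho h$. Gr\"onwall's inequality gives $h=0$, and $K$ is preserved.

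Lemma~\ref{lem:param} now yields a certificate, and it is local.
\qed
\end{proof}

This certificate has a rely-guarantee reading. A plant relies on the variables it reads being close to their predictions, and it keeps its outputs close to theirs. A plant that does not write $x$ affects $G_x$ only by increasing $e$, which weakens $G_x$. When all plants run together, $e$ stays zero and the predictions are exact. This is why no safety margin is needed.

\subsection{Arithmetic Certificates}
\label{sec:arith}

The certificates above refer to solutions of ODEs. If the invariant is arithmetic, a Taylor polynomial of bounded degree can replace the solution. The resulting certificates are relational and need not be local.

\begin{theorem}[Effective composition]
\label{thm:arith}
Let $J$ be an arithmetic invariant of $\ode{z'=F}{D}$. From $J$ and the system one can compute a forward certificate for $J$ within $D^\circ$ and a backward certificate for $\neg J$ within $D$. Both are arithmetic and use the $n$ standard ghosts, and their conditions (C1)--(C3) are provable in $\dL$. If $J$ also satisfies~\eqref{eq:disc}, they form a modular proof with $J$.
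\end{theorem}

\begin{proof}
We treat~\eqref{eq:task} with $P$ and $C$ quantifier-free. Let $q$ range over the polynomials whose signs $P$ and $C$ test. Write $q^{(l)}$ for the $l$-th Lie derivative along $g$.

\emph{Construction.} By Hilbert's basis theorem, there is $N\geq1$ with
\[
q^{(N)}\in\big(q,q^{(1)},\dots,q^{(N-1)}\big)\subseteq\mathbb{Q}[z,p].
\]
Differentiating shows that the same holds for all larger $N$. So one $N$ serves all $q$, and ideal membership tests find it. The Lie derivative of the vector $v_q=(q,\dots,q^{(N-1)})$ is then $A_qv_q$ for a polynomial matrix $A_q$.

Take parameters $a=(b,\lambda)$, and put
\[
r=c_n,\qquad\theta=\sum_lc_l,\qquad
\hat z=z-\sum_{l<n}s_l\,g_l(z),\qquad
\psi(r)=\sum_{l=0}^Nz^{(l)}(b)\frac{r^l}{l!}.
\]
Thus $\psi$ is the Taylor polynomial of $\varphi$, and $\hat z$ corrects $z$ to first order for the clock offsets. Define
\begin{align*}
K\doteq{}&e\geq0\wedge r\geq0\wedge\theta\geq0\ \wedge\ |\hat z-\psi(r)|^2\leq(\lambda e+r^{2N})(1+\lambda\theta)\\
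&\wedge\ \bigwedge_q\Big(v_q(b)=0\ \to\ |v_q(\hat z)|^2\leq\lambda e(1+\lambda\theta)\Big),\\
Q\doteq{}&\lambda^2\big(|z-b|^2+|s|^2+\theta^2\big)<1 .
\end{align*}
These formulas are arithmetic. In $(z,w)$, the formula $K$ is closed and $Q$ is open. Both hold at $z=b$, $w=0$. Fix $(b,p)$ satisfying $P\wedge C$. By Lemma~\ref{lem:param}, it suffices to prove (C2) and (C3) for all large $\lambda$. For $\lambda\geq1$, the formula $Q$ confines $(z,s)$ to one compact set and gives $|r|<1/\lambda$. The constants in $O(\cdot)$ below may depend on $b$ and $p$, but not on $\lambda$.

\emph{Condition (C2).} Run plant $i$ in $Q$ from a state satisfying $K$. Let $\iota=1$ if $i=n$, and $\iota=0$ otherwise. Then $r'=\iota$ and $\theta'=1$, so $e$, $r$ and $\theta$ stay nonnegative. The rates of the offsets give $g_i-\sum_{l<n}s_l'g_l=\iota g$. Hence
\[
\hat z'=\iota g(z)-\sum_{l<n}s_l\,\frac{\partial g_l}{\partial z}(z)\,g_i(z)=\iota g(\hat z)+O(|s|).
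\]
Since $\frac{d\psi}{dr}-g(\psi)=O(r^N)$, we obtain
\begin{align*}
(\hat z-\psi(r))'&=\iota\big(g(\hat z)-g(\psi(r))\big)+O(r^N+|s|),\\
(v_q(\hat z))'&=\iota A_q(\hat z)v_q(\hat z)+O(|s|).
\end{align*}
Let $(X,\eta)$ be $(|\hat z-\psi(r)|^2,1)$, or $(|v_q(\hat z)|^2,0)$ for a $q$ with $v_q(b)=0$. These two equations give a constant $B>0$, independent of $\lambda$ and $i$, with
\[
X'\leq B\big(X+\eta r^{2N}+|s|^2\big).
\]
The corresponding conjunct of $K$ is $X\leq\beta$, where $Y=\lambda e+\eta r^{2N}$ and $\beta=Y(1+\lambda\theta)$. We have $\eta r^{2N}\leq Y$, $\beta\leq2Y$ and $\beta'\geq\lambda(|s|^2+Y)$. For $\lambda\geq3B$ it follows that
\[
(X-\beta)'\leq B(X-\beta)+B(3Y+|s|^2)-\lambda(Y+|s|^2)\leq B(X-\beta).
\]
By Gr\"onwall's inequality, $X\leq\beta$ persists.

\emph{Condition (C3).} Assume $K\wedge Q\wedge C\wedge w=0$. Then $\hat z=z$, $0\leq r<1/\lambda$ and $|z-\psi(r)|^2\leq2r^{2N}$. If $r=0$, then $z=b$ and $P$ holds. Otherwise, for large $\lambda$, we have $0<r\leq\varepsilon_0$ and $z-\varphi(r)=O(r^N)$. We compare the signs of each $q$ at $z$ and at $\varphi(r)$.
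\begin{itemize}
\item If $v_q(b)=0$, then $K$ and $e=0$ give $q(z)=0$. Also $q(\varphi(r))=0$, because $v_q\circ\varphi$ solves a homogeneous linear ODE with initial value zero.
\item If $v_q(b)\neq0$, then $q(\varphi(r))=\alpha r^l+O(r^{l+1})$ for some $\alpha\neq0$ and $l<N$. Since $q(z)-q(\varphi(r))=O(r^N)$, both values have the sign of $\alpha$ once $\lambda$ is large enough.
\end{itemize}
There are finitely many $q$. So, for large $\lambda$, the points $z$ and $\varphi(r)$ agree on $P$ and on $C$. By~\eqref{eq:germ}, $P$ holds at $z$.

Lemma~\ref{lem:param} now computes an arithmetic certificate. Its conditions (C1) and (C3) are valid arithmetic formulas, and (C2) is provable by Prop.~\ref{prop:sai}.
\qed
\end{proof}

\subsection{The Number of Ghosts}
\label{sec:lower}

The standard ghosts do not read the state of the system. Even ghosts that do read it cannot be fewer in the worst case.

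\begin{theorem}[Optimality]
\label{thm:lower}
For every $n\geq2$ there is a safe multi computer-controlled system with $n$ plants, disjoint outputs and arithmetic $\Init$ and $G$, such that the forward certificate of every modular proof has at least $n$ ghosts.
\end{theorem}

\begin{proof}
\emph{The system.} Let $z=(x_1,\dots,x_n,t)$ and $\pi_l(t)=t^l(1-t)$, and let $\dot\pi_l$ be the derivative of $\pi_l$. Put $o(l)=l$ for $l<n$, and $o(n)=1$. The equation $x_l'=\dot\pi_l(t)\,x_l$ belongs to plant $o(l)$, and plant $n$ is $t'=1$. All $H_i$ are $\top$. There is one controller $?\top$, with timestamp $\tau$ and reactivity bound $1$. Let
\[
\Init\doteq t=0\wedge\tau=0\wedge\bigwedge_lx_l=1,\qquad
G\doteq\Big(t=1\to\bigwedge_lx_l=1\Big).
\]
All runs follow the curve $\xi(t)=(\exp\pi_1(t),\dots,\exp\pi_n(t),t)$, so the system is safe.

A nonzero real polynomial in $z$ has only isolated zeros along $\xi$. Indeed, its value is a finite sum of terms $q_\alpha(t)\exp(\sum_l\alpha_l\pi_l(t))$, with nonzero polynomials $q_\alpha$ and distinct $\alpha\in\mathbb{N}^n$. The $\pi_l$ are linearly independent and vanish at $0$, so any two exponents differ by a nonconstant polynomial. One term therefore dominates as $t\to\infty$, and the sum is a nonzero analytic function.

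\emph{What a modular proof implies.} Suppose that there is a modular proof whose forward certificate has $k\leq n-1$ ghosts. Fix $p$ as in an initial state. For positive $x_1,\dots,x_n$, put $\ell_l=\log x_l-\pi_l(t)$. The composed plant conserves $\ell$, and from any state with $0\leq t\leq1$ it can run until $t=1$. By Thm.~\ref{thm:sound} and $J\to G$, such a state can satisfy $J$ only if $\ell=0$.

The initial state satisfies $J\wedge D^\circ$. Fix parameters $a$ for it by (C1). Now $K$ is a closed set, $Q$ is an open set, and the $h_i=(f_i,m_i)$ are polynomial vector fields in $(z,w)$ with real coefficients. By Lemma~\ref{lem:mix}, there is $0<\rho_0<1$ with $(\xi(\rho),0)\in K\cap Q$ for all $\rho\in[0,\rho_0]$.

Let $0\leq\rho_1<\rho_2\leq\rho_0$, and let $v:[\rho_1,\rho_2]\to\R^{n-1}$ be continuous. Starting from $(\xi(\rho_1),0)$ at time $\rho_1$, solve
\begin{equation}
\label{eq:pert}
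(z,w)'=h_n+\sum_{i<n}(1+v_i(\rho))\,h_i .
\end{equation}
Along this solution $t=\rho$, and the $x_l$ are positive. If $v$ is uniformly small, the weights are positive, and the solution exists up to $\rho_2$ and stays in $Q$. By Lemma~\ref{lem:mix}, it stays in $K$. Let $E(v)$ be the final value of $w$. The final value of $\ell$ is the linear function $\Lambda v$ given by
\[
(\Lambda v)_l=\int_{\rho_1}^{\rho_2}v_{o(l)}(\rho)\,\dot\pi_l(\rho)\,d\rho\qquad(1\leq l\leq n).
\]
If $E(v)=0$, the final state satisfies $J$ by (C3). Hence
\begin{equation}
\label{eq:ker}
E(v)=0\ \Longrightarrow\ \Lambda v=0\qquad\text{for all sufficiently small }v .
\end{equation}

Let $M(z)$ be the $k\times(n-1)$ matrix with columns $m_1(z,0),\dots,m_{n-1}(z,0)$. We distinguish two cases by its rank over the field of rational functions in $z$.

\emph{Case 1: the rank is less than $n-1$.} There is a nonzero polynomial vector $\nu(z)$ with $M\nu=0$. Pick $i$ with $\nu_i\neq0$, and choose $[\rho_1,\rho_2]$ so that $\nu_i(\xi(\rho))\dot\pi_i(\rho)$ has no zero on it. For small $\eta>0$, let $z_\eta$ solve
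\[
z'=F(z)+\eta\sum_{l<n}\nu_l(z)f_l(z),\qquad z_\eta(\rho_1)=\xi(\rho_1),
\]
and put $v=\eta\,\nu(z_\eta)$. Since the ghosts are balanced and $M\nu=0$, the solution of~\eqref{eq:pert} is $(z_\eta,0)$. So $E(v)=0$. As $\eta\to0$, we have $z_\eta\to\xi$ and $v\to0$ uniformly. Thus $(\Lambda v)_i=\eta\int_{\rho_1}^{\rho_2}\nu_i(z_\eta)\dot\pi_i\,d\rho$ is nonzero for small $\eta$. This contradicts~\eqref{eq:ker}.

\emph{Case 2: the rank is $n-1$.} Then $k=n-1$, and $\det M$ is a nonzero polynomial. Choose $[\rho_1,\rho_2]$ so that $M(\xi(\rho))$ is invertible on it. The sum $m=\sum_im_i$ vanishes on $w=0$, and hence so does $\partial m/\partial z$. The derivative of $E$ at $0$ therefore maps $v$ to $\omega(\rho_2)$, where
\[
\omega'=\frac{\partial m}{\partial w}(\xi(\rho),0)\,\omega+M(\xi(\rho))\,v,\qquad\omega(\rho_1)=0 .
\]
This equation can be solved for $v$ along any smooth path $\omega$ that starts at $0$. So $dE_0$ is onto $\R^{n-1}$. The map $\Lambda$ is onto $\R^n$, because $\dot\pi_1$ and $\dot\pi_n$ are linearly independent and the other $\dot\pi_l$ are nonzero.

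Restrict $v$ to a finite-dimensional space on which both $dE_0$ and $\Lambda$ are onto. There $E$ is smooth near $0$, and $E(0)=0$. By the implicit function theorem, its zero set near $0$ is a manifold with tangent space $\ker dE_0$, of codimension $n-1$. By~\eqref{eq:ker}, the linear map $\Lambda$ vanishes on this manifold, and hence on its tangent space. So $\Lambda$ has rank at most $n-1$, a contradiction.
\qed
\end{proof}

\paragraph{Outlook.}
By Thms.~\ref{thm:complete} and~\ref{thm:lower}, for $n\geq2$ plants the least number of balanced ghosts that makes the rule complete is exactly $n$. The lower bound never uses the definability of $J$, $K$ or $Q$, so a richer assertion language would not reduce this number. It does use that ghost rates are polynomial.

\section{Related Work}

The closest work is~\cite{LMBT}, which builds on~\cite{LBT}. Our model and the idea of a composition invariant come from there. M\"uller et al.~\cite{Mueller} compose $\dL$ components that exchange values through ports at discrete instants. Brieger, Mitsch and Platzer~\cite{BMP} prove relative completeness for communicating hybrid programs. Their language has channels, which ours lacks, but its parallel programs may not share state. None of these composition rules splits plants that continuously read each other's variables.

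Assume-guarantee contracts for continuous and hybrid systems~\cite{SGF,AS} allow feedback and give sufficient conditions for safety. For time-independent product sets, Cor.~\ref{cor:contracts} is a variant of these results. Cherkaoui Dekkaki et al.~\cite{CD} prove that a product of closed sets satisfying a tangential density condition is invariant exactly when its factors are invariant under the inputs from their neighbors. They treat Lipschitz differential inclusions with disturbances, which we do not. For polynomial plants, Thm.~\ref{thm:complete} characterizes safety itself, with controllers and evolution domains, whether or not a product invariant exists.

Checking that each process preserves shared assertions, with auxiliary variables, is the method of Owicki and Gries~\cite{OG}. \'Abrah\'am-Mumm, Hannemann and Steffen~\cite{AHS} give a complete inductive assertion method for parallel hybrid automata with shared variables. In their setting, a continuous step is an activity common to the components. In (C2), one plant evolves and the others stand still. Components with separate times appear in the local-time semantics of timed automata~\cite{BJLY} and in shallow synchronization of hybrid automata~\cite{Bu}.

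Several of our tools are classical. Rates that cancel under interconnection go back to Willems' supply rates~\cite{Willems}. The equation $e'=|s|^2$ is the standard quadratic obstruction to local controllability (see~\cite{Sussmann}), and $\hat z$ is a form of Goh's transformation~\cite{Goh}. Forward and backward progress, and the bound $N$ on Lie derivatives, come from work on invariants of a single ODE~\cite{LZZ,PT}. Our contribution is to show that isolated plant obligations lose no safety properties, that they can be computed for arithmetic invariants, and how many ghosts they need.

\section{Conclusion}

For computer-controlled systems with polynomial plants and arithmetic domains, modular verification needs neither non-interference nor controllers that ignore their reactivity bounds. Local clocks and one accumulator make a rule with isolated component obligations equivalent to safety, and for two or more plants no smaller number of balanced ghosts does so.

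Our soundness proof is semantic. For arithmetic invariants, its continuous step is provable in $\dL$ by Prop.~\ref{prop:sai}, but a tactic that builds this proof from the component proofs remains to be designed. We also leave open whether fewer than $n$ ghosts suffice in the arithmetic setting of Thm.~\ref{thm:arith}, and whether the results extend to plants with continuous disturbances.

\end{document}
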